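# A Telescoping Approach to Error Propagation in Implicit Trust Region Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short analysis of iTRPO, the offline reinforcement learning (RL) method of Zhang and Tan (2024). The log-probability ratio between a learned policy and the optimal policy equals an averaged error plus a potential difference. Summing it along two rollouts cancels the potentials, and the performance bound follows because KL divergences are nonnegative. No equivalent algorithm or estimate of the learned values is needed. We also show that the published bound is false as printed. It needs $\tau/\gamma$ in place of $\tau/\lambda$, a condition on the initialization, and a different concentrability assumption. With these corrections we obtain its exact constants. Under the printed assumption, we prove a weaker bound whose slower discounting of past errors is unavoidable.

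## Introduction

Offline RL learns a policy from a fixed dataset, so errors in the estimated values cannot be corrected by further interaction. Behavior regularization (Wu, Tucker, and Nachum 2019) limits their effect by penalizing departures from the policy that collected the data. The iTRPO method (Zhang and Tan 2024) also adds a log-probability ratio to the reward. Its authors state two theorems. The first identifies this reward with a KL penalty between consecutive policies. The second, their main guarantee, bounds the performance loss by moving averages of the estimation errors.

The existing route to this guarantee passes through several algorithms. The iteration is rewritten as mirror descent, and then as an entropy-regularized scheme on averaged Q-functions. Errors are finally propagated through that scheme (Vieillard et al. 2020; Vieillard, Pietquin, and Geist 2020; Zhang and Tan 2024).

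We avoid these stages by following the policies directly. The learned values enter our argument only as potentials that cancel, so they never have to be bounded. The whole proof is one linear induction and one telescoping sum (Appendices A.2 and A.3.1), and it allows arbitrary errors and an arbitrary initialization. We prove the first theorem as stated. The second cannot be proved verbatim, and two counterexamples show that each of our three corrections addresses an actual failure.

## Background

Consider a finite Markov Decision Process (MDP) $\langle\mathcal S,\mathcal A,P,r,\gamma\rangle$ with $\gamma\in(0,1)$ and initial distribution $\rho$. We write $\langle\pi,f\rangle(s)=\sum_a\pi(a|s)f(s,a)$ and $Pv(s,a)=\sum_{s'}P(s'|s,a)v(s')$, and set $P_\pi f=P\langle\pi,f\rangle$. For a distribution $m$ on $\mathcal S\times\mathcal A$, let $mf=\mathbb E_m[f]$ and $\|f\|_{2,m}=(mf^2)^{1/2}$. The visitation distribution of a policy is
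$$d^\pi_\rho(s,a)=(1-\gamma)\sum_{n\ge0}\gamma^n\Pr(s_n=s,a_n=a\mid s_0\sim\rho,\pi).$$

### The iTRPO Iteration

Let $\pi_\beta$ be the behavior policy and $d^{\mathcal D}$ the data distribution. Given $\alpha>0$, $\tau\in[0,1]$, an initial $Q_0$ and errors $\epsilon_1,\epsilon_2,\dots$, the iteration is
$$
\begin{cases}
\pi_{k+1}=\arg\max_\pi\big\langle\pi,\,Q_k-\alpha\log\frac{\pi}{\pi_\beta}\big\rangle,\\[3pt]
Q_{k+1}=r+\tau\alpha\log\frac{\pi_{k+1}}{\pi_\beta}+\gamma P\big\langle\pi_{k+1},\,Q_k-\alpha\log\frac{\pi_{k+1}}{\pi_\beta}\big\rangle+\epsilon_{k+1}.
\end{cases}\tag{1}
$$
With the conventions $E_0=0$ and $0^0=1$, define
$$\lambda=\alpha(1-\tau),\quad \hat r=r+\lambda\log\pi_\beta,\quad R=\|\hat r\|_\infty+\lambda\log|\mathcal A|,\quad E_j=(1-\tau)\sum_{i=1}^j\tau^{j-i}\epsilon_i.$$
We assume $\pi_\beta>0$ and, except in Theorem 1, $\tau<1$. Both are needed for the published bound to be finite.

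### Regularized Values

Performance is measured in the entropy-regularized MDP with reward $\hat r$:
$$V^\pi_\lambda(\rho)=\mathbb E_{\rho,\pi}\sum_{t\ge0}\gamma^t(\hat r-\lambda\log\pi)(s_t,a_t).$$
Let $V^*_\lambda$ be the fixed point of the sup-norm $\gamma$-contraction $v\mapsto\lambda\log\langle\pi_\beta,e^{(r+\gamma Pv)/\lambda}\rangle$. The fixed-point equation says that
$$\lambda\log\frac{\pi^*}{\pi_\beta}=r+\gamma PV^*_\lambda-V^*_\lambda\tag{2}$$
defines a policy $\pi^*$. Thus $\hat r-\lambda\log\pi=V^*_\lambda-\gamma PV^*_\lambda-\lambda\log\frac{\pi}{\pi^*}$. Summing along a trajectory of $\pi$ gives the known identity (Nachum et al. 2017; Mei et al. 2020)
$$(1-\gamma)\big(V^*_\lambda(\rho)-V^\pi_\lambda(\rho)\big)=\lambda\,d^\pi_\rho\log\frac{\pi}{\pi^*}.\tag{3}$$
The right side is an average of KL divergences. Hence $\pi^*$ is optimal, its value is $V^*_\lambda$, and $\|V^*_\lambda\|_\infty\le R/(1-\gamma)$.

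### The Published Bound

Write $\Delta_k=V^*_\lambda(\rho)-V^{\pi_{k+1}}_\lambda(\rho)$. Zhang and Tan (2024) use the following condition.

**Assumption 1** (Printed concentrability). *For every policy $\pi$ and every $t\ge0$, $d^\pi_\rho(P_{\pi^*})^t\le c(t)\,d^{\mathcal D}$ pointwise.*

Their Theorem 2, which does not specify $Q_0$, asserts that
$$\Delta_k\le\frac{2}{1-\gamma}\sum_{j=1}^k\gamma^{k-j}\sqrt{c(k-j)}\,\|E_j\|_{2,d^{\mathcal D}}+\frac{2\gamma^kR}{1-\gamma}\Bigg(\frac1{1-\gamma}+\sum_{j=1}^k\Big(\frac\tau\lambda\Big)^j\Bigg).\tag{4}$$

## Method

We first record the trust region interpretation, and then give the identity on which our analysis rests.

### The Implicit Trust Region

**Theorem 1** (Zhang and Tan 2024). *Let $\pi_0$ be any positive policy. Put $Q'_k=Q_k-\tau\alpha\log\frac{\pi_k}{\pi_\beta}$ and*
$$F_k(\pi)=\langle\pi,Q'_k\rangle-\tau\alpha D_{\rm KL}[\pi\|\pi_k]-(1-\tau)\alpha D_{\rm KL}[\pi\|\pi_\beta].$$
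*Then Eq.(1) is equivalent to $\pi_{k+1}=\arg\max_\pi F_k(\pi)$ and $Q'_{k+1}=r+\gamma PF_k(\pi_{k+1})+\epsilon_{k+1}$.*

The proof, in Appendix A.1, is the substitution of Vieillard, Pietquin, and Geist (2020). We include it for completeness and do not use it again.

### The Log-Ratio to the Optimal Policy

Eq.(3) suggests tracking $\ell_j=\lambda\log\frac{\pi_{j+1}}{\pi^*}$. This quantity obeys a linear recursion, whose solution has the following form.

**Lemma 1.** *Let $b=(1-\tau)Q_0-r$ and $u_{-1}=-V^*_\lambda$. There are functions $u_0,u_1,\dots$ of the state alone such that, for all $j\ge0$,*
$$\ell_j=E_j+\tau^jb+\gamma Pu_{j-1}-u_j.\tag{5}$$

The proof is in Appendix A.2. The last two terms form a potential-based shaping reward (Ng, Harada, and Russell 1999). They telescope along any trajectory on which the index $j$ decreases by one at each step.

## Theoretical Analysis

We choose two trajectories on which the expectations of $\ell_j$ have known and opposite signs.

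**Definition 1.** *Fix $k\ge0$ and draw $s_0$ from the state marginal of $d^{\pi_{k+1}}_\rho$. The learned rollout uses $\pi_{k+1},\pi_k,\dots,\pi_1$ at times $0,1,\dots,k$. The optimal rollout uses $\pi^*$ throughout. Their laws of $(s_t,a_t)$ are denoted by $\mu_t$ and $\nu_t$, respectively.*

These are the only distributions that the data must cover.

**Assumption 2** (Corrected concentrability). *For $0\le t<k$, both $\mu_t$ and $\nu_t$ are at most $c(t)\,d^{\mathcal D}$ pointwise.*

This holds in particular if the data cover $t$-step rollouts from every state visitation distribution under arbitrary sequences of policies. Quantifying over such sequences is usual for approximate value iteration (Munos 2007; Kumar et al. 2019).

**Theorem 2.** *Let $Q_0$ and the errors be arbitrary, and put $B=\max b-\min b$. For every $k\ge0$,*
$$\Delta_k\le\frac{2}{1-\gamma}\sum_{j=1}^k\gamma^{k-j}\sqrt{C(k-j)}\,\|E_j\|_{2,d^{\mathcal D}}+\frac{\gamma^k}{1-\gamma}\Bigg(\frac{2\gamma R}{1-\gamma}+B\sum_{j=0}^k\Big(\frac\tau\gamma\Big)^j\Bigg)\tag{6}$$
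*holds in each of the following cases:*

*(a) under Assumption 2, with $C(t)=c(t)$;*

*(b) under Assumption 1, with $C(t)=\dfrac{4c(0)}{(1-\gamma)\gamma^t}$.*

*If $B\le2R$, the last term of Eq.(6) is at most*
$$\frac{2\gamma^kR}{1-\gamma}\Bigg(\frac1{1-\gamma}+\sum_{j=1}^k\Big(\frac\tau\gamma\Big)^j\Bigg).\tag{7}$$

The proof is in Appendix A.3. The condition $B\le2R$ holds for $Q_0=-\alpha\log\pi_\beta$, which makes $\pi_1$ uniform and gives $b=-\hat r$. It also holds for $Q_0=0$ whenever $\max r-\min r\le2R$.

Part (a) with Eq.(7) is exactly the published bound with $\tau/\gamma$ in place of $\tau/\lambda$, and it implies Eq.(4) itself when $\lambda\le\gamma$. Part (b) keeps the printed assumption, at the price of discounting past errors by $\sqrt\gamma$ per iteration and of an extra factor $2/\sqrt{1-\gamma}$.

## Related Work

Bounds involving moving averages of errors were proved by Kozuno, Uchibe, and Doya (2019) and Vieillard et al. (2020), and transferred to log-policy rewards by Vieillard, Pietquin, and Geist (2020). Lemma 1 expresses the same averaging effect. Its potentials are, up to scale and a shift, the log-partition functions that appear in Kozuno et al. (2022). The closest result to Theorem 2 is Theorem 2 of Vieillard et al. (2020). It contains the ratio corresponding to $\tau/\gamma$, which suggests that $\tau/\lambda$ in Eq.(4) is a misprint.

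The two rollouts also have precedents. Their transition kernels occur in Munos (2007), and Scherrer and Lesner (2012) run past policies in reverse order. In the zero-temperature limit, Kozuno et al. (2022, Lemma 1) bound the loss of such a non-stationary policy by a difference of errors along two rollouts. They treat the last policy in a separate lemma. Xie and Jiang (2020) relate performance to Bellman errors by telescoping, and Liu (2026) uses exact identities with both directions of the KL divergence to study a plug-in estimator.

Our contribution is to telescope the log-ratio itself, starting from the visitation distribution of the last policy. The loss of that policy is then one term in a sum of nonnegative terms whose total is known exactly. Table 1 compares the two routes. Our remarks on Zhang and Tan (2024) concern their published text, as we have not consulted its separately hosted appendix.

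| | Route through Vieillard et al. (2020) | **This paper** |
|---|---|---|
| Reformulations | Mirror descent, then dual averaging | None |
| Quantity tracked | Averaged Q-function | $\log(\pi_{j+1}/\pi^*)$ |
| Propagation | Component-wise inequalities with kernel products and $(I-\gamma P_{\pi_{k+1}})^{-1}$ | One scalar identity and $D_{\rm KL}\ge0$ |

Table 1: Two routes to the performance bound.

## Counterexamples

This section shows why Eq.(4) must be corrected. It plays no part in the proof of Theorem 2. In both examples the data come from the behavior policy, so $d^{\mathcal D}=d^{\pi_\beta}_\rho$.

### A One-State MDP

**Setup.** Take one state, two actions with rewards $(1,0)$, a uniform $\pi_\beta$ and no errors. Let $\gamma=1/8$, $\tau=1/2$ and $\alpha=2$, so that $\lambda=1$. Both assumptions hold with $c\equiv2$. By Eq.(2), $\pi^*$ has log-odds $1$. By Eq.(1), the log-odds $z_k$ of $\pi_{k+1}$ satisfy $z_{k+1}=(1+z_k)/2$. For $Q_0=(0,M)$ this gives $z_k=1-2^{-k}(1+M/2)$.

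**The ratio $\tau/\lambda$.** Let $M=0$, so that $B=1\le2R$. The logistic function has slope greater than $1/6$ on $[0,1]$. Eq.(3) and Pinsker's inequality therefore give $\Delta_k\ge2(2^{-k}/6)^2=4^{-k}/18$. The right side of Eq.(4) is $O(8^{-k})$, so Eq.(4) fails for large $k$.

**The initialization.** For each fixed $k$, letting $M\to\infty$ gives $\Delta_k\to\frac87\log(1+e)$. Hence no bound that tends to zero with $k$ can hold uniformly in $Q_0$.

### A Chain MDP

**Setup.** Let $\gamma=1/2$, $\tau=0$, $Q_0=0$ and $n\ge2$. The states are $x_1,\dots,x_n$ and $y=x_{n+1}$, and the initial state is $x_1$. There are three actions, *go*, *stay* and *quit*.

- For $i\le n$, *go* moves from $x_i$ to $x_{i+1}$ with reward $-1$.
- At $x_1$, *stay* returns to $x_1$ with reward $-1$.
- Every other state-action pair leads to $y$ with reward $0$.

The behavior policy is uniform at $y$ and has probabilities $(1-\frac1n,\frac1{2n},\frac1{2n})$ elsewhere. Here $B=1\le2R$ and $\tau=0$, so neither of the previous issues arises. As $\lambda=\alpha\to0$, we have $V^*_\lambda\to0$, and Eq.(2) gives $\pi^*(\mathit{go}|x_i)\to0$ for $i\le n$.

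**Coverage.** Since $(1-1/n)^{n-1}\ge1/3$, for all $i\le n$ and all $a$ we have
$$d^{\mathcal D}(x_i,a)\ge\frac{2^{1-i}}{12n}.$$
Quitting at time $0$ gives $d^{\mathcal D}(y,a)\ge1/(12n)$. So Assumption 1 holds with $c\equiv12n$ provided $d^\pi_\rho(P_{\pi^*})^t$ gives $x_i$ mass at most $2^{1-i}$ for $2\le i\le n$.

The state $x_i$ is visited at most once, and never before time $i-1$. Its mass is therefore at most $2^{-i}$ for $t=0$. For $t=1$ it equals $d^\pi_\rho(x_{i-1},\mathit{go})\le2^{1-i}$. For $t\ge2$ it is at most $\pi^*(\mathit{go}|x_{i-1})$. Thus Assumption 1 holds for all small $\lambda$.

**A single error.** For $k>n$, let the only nonzero error be $\epsilon_{k-n}(x_n,\mathit{go})=3\cdot2^n$. Then $E_j=\epsilon_j$ and $\|E_{k-n}\|_{2,d^{\mathcal D}}\le3\cdot2^{n/2}$.

Let $k\to\infty$ and then $\lambda\to0$. The error-free update is a contraction with fixed point $r+\gamma PV^*_\lambda$, so $Q_{k-n}\to r+\epsilon_{k-n}$. The remaining $n$ updates tend to ordinary value iteration. Hence $Q_k(x_1,a)$ tends to the maximum, over paths starting with $(x_1,a)$, of
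$$\sum_{t=0}^n2^{-t}r(s_t,a_t)+3\cdot\mathbf 1\{(s_n,a_n)=(x_n,\mathit{go})\}.$$
The only path that earns the bonus stays once and then always goes. The limit is thus at least $1$ for *stay* and at most $0$ for the other actions. Consequently $\pi_{k+1}(\mathit{stay}|x_1)\to1$ and $\Delta_k\to2$.

In the same limit, the right side of Eq.(4), with any coefficient $C(n)$ in place of $c(n)$, is at most $12\sqrt{2^{-n}C(n)}$. A valid bound therefore needs $C(n)\ge2^n/36$. The printed coefficient $12n$ fails at $n=13$. Theorem 2(b) gives $C(n)=96n2^n$, which is optimal here up to a factor $O(n)$.

## Conclusion

The performance guarantee of iTRPO follows from summing a log-probability ratio along two rollouts. This argument needs no intermediate algorithm and identifies the distributions that the offline data must cover. It recovers the published constants for the corrected statement, and it gives a weaker but valid guarantee under the original coverage assumption.

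## Appendix A: Proofs

### A.1 Proof of Theorem 1

By the definition of $Q'_k$,
$$Q_k-\alpha\log\frac\pi{\pi_\beta}=Q'_k-\tau\alpha\log\frac\pi{\pi_k}-(1-\tau)\alpha\log\frac\pi{\pi_\beta}.$$
So the objective in Eq.(1) equals $F_k(\pi)$. Moving $\tau\alpha\log\frac{\pi_{k+1}}{\pi_\beta}$ to the left of the update for $Q_{k+1}$ gives the update for $Q'_{k+1}$. ∎

### A.2 Proof of Lemma 1

Let $v_j=\alpha\log\langle\pi_\beta,e^{Q_j/\alpha}\rangle$. The objective in Eq.(1) at step $j$ equals $v_j-\alpha D_{\rm KL}[\pi\|\pi_\beta e^{(Q_j-v_j)/\alpha}]$. Its maximum is therefore $v_j$, and
$$\lambda\log\frac{\pi_{j+1}}{\pi_\beta}=(1-\tau)(Q_j-v_j).\tag{8}$$
Put $f_j=v_j-V^*_\lambda$ and $u_j=\tau u_{j-1}+(1-\tau)f_j$ for $j\ge0$.

For $j=0$ we have $u_0=(1-\tau)v_0-V^*_\lambda$, so subtracting Eq.(2) from Eq.(8) gives $\ell_0=b+\gamma Pu_{-1}-u_0$.

For $j\ge1$, insert $Q_j=r+\tau\alpha\log\frac{\pi_j}{\pi_\beta}+\gamma Pv_{j-1}+\epsilon_j$ into Eq.(8) and subtract Eq.(2):
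$$\ell_j=\tau\ell_{j-1}+(1-\tau)(\epsilon_j+\gamma Pf_{j-1}-f_j).$$
The right side of Eq.(5) obeys the same recursion, by the definitions of $E_j$ and $u_j$. Induction gives Eq.(5). ∎

### A.3 Proof of Theorem 2

#### A.3.1 The Telescoping Sum and Part (a)

Along either rollout the potentials telescope:
$$\mathbb E\sum_{t=0}^k\gamma^t(\gamma Pu_{k-t-1}-u_{k-t})(s_t,a_t)=-\gamma^{k+1}\,\mathbb E\big[PV^*_\lambda(s_k,a_k)\big]-\mathbb E\big[u_k(s_0)\big].$$
The last term is the same for both rollouts. Subtracting the two identities and using Eq.(5), we obtain
$$\sum_{t=0}^k\gamma^t(\mu_t-\nu_t)\ell_{k-t}=\sum_{t=0}^k\gamma^t(\mu_t-\nu_t)\big(E_{k-t}+\tau^{k-t}b\big)-\gamma^{k+1}(\mu_k-\nu_k)PV^*_\lambda.\tag{9}$$
On the left side,
$$\mu_t\ell_{k-t}=\lambda\,\mathbb E_{\mu_t}D_{\rm KL}[\pi_{k+1-t}\|\pi^*]\ge0,\qquad-\nu_t\ell_{k-t}=\lambda\,\mathbb E_{\nu_t}D_{\rm KL}[\pi^*\|\pi_{k+1-t}]\ge0.$$
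Keep only $\mu_0\ell_k$, which equals $(1-\gamma)\Delta_k$ by Eq.(3) because $\mu_0=d^{\pi_{k+1}}_\rho$. On the right side, use $E_0=0$, $(\mu_t-\nu_t)b\le B$ and $\|V^*_\lambda\|_\infty\le R/(1-\gamma)$. This gives
$$(1-\gamma)\Delta_k\le\sum_{j=1}^k\gamma^{k-j}(\mu_{k-j}-\nu_{k-j})E_j+B\sum_{j=0}^k\gamma^{k-j}\tau^j+\frac{2\gamma^{k+1}R}{1-\gamma}.\tag{10}$$

For any probability distribution $m\le K d^{\mathcal D}$, the Cauchy–Schwarz inequality gives
$$|mf|\le(mf^2)^{1/2}\le\sqrt K\,\|f\|_{2,d^{\mathcal D}}.\tag{11}$$
Applying this to $\mu_{k-j}$ and $\nu_{k-j}$ in Eq.(10) proves part (a). Eq.(7) follows from $B\le2R$ and $1+\frac\gamma{1-\gamma}=\frac1{1-\gamma}$. ∎

#### A.3.2 Part (b)

Eq.(10) used no coverage assumption, so only the last step changes. Let $m_n$ be the law of $(s_n,a_n)$ under any sequence of policies started from $\rho$. In a finite discounted MDP, some stationary policy is optimal among all policies, including non-stationary ones (Puterman 1994, Chapter 6). Apply this fact with the indicator of a pair $z$ as the reward. Together with Assumption 1 at $t=0$, it yields
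$$(1-\gamma)\gamma^nm_n(z)\le\max_\pi d^\pi_\rho(z)\le c(0)\,d^{\mathcal D}(z).$$
Each $m\in\{\mu_t,\nu_t\}$ is a mixture $(1-\gamma)\sum_{n\ge0}\gamma^nm_{n+t}$ of such laws, where the $n$th component runs $\pi_{k+1}$ for $n$ steps before the rollout begins. Applying Eq.(11) to each component gives
$$|mf|\le(1-\gamma)\sum_{n\ge0}\gamma^n\sqrt{\frac{c(0)}{(1-\gamma)\gamma^{n+t}}}\,\|f\|_{2,d^{\mathcal D}}=(1+\sqrt\gamma)\sqrt{\frac{c(0)}{(1-\gamma)\gamma^t}}\,\|f\|_{2,d^{\mathcal D}}.$$
This is at most $\sqrt{C(t)}\,\|f\|_{2,d^{\mathcal D}}$, and substituting it into Eq.(10) proves part (b). ∎
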